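# The Safe Lifetime of Linear Systems under Causal Sensor Attacks: A Sharp Worst-Case Factor of Four in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noise of amplitude $\varepsilon$, a control system can be kept safe for a time of roughly $e^{\Lambda/\varepsilon^2}$. We ask how much of the exponent $\Lambda$ is lost when the controller does not know which sensors are attacked. We consider linear Gaussian plants with unconstrained inputs, a symmetric convex constraint on a right-invertible output, and observability after any two fault patterns are removed. The attacker may know the state, but not the future noise. We construct a controller that attains one quarter of the exponent available when the fault pattern is known. We then prove that one quarter is the best possible constant over this class. The lower bound uses three-state plants and an attack that is asymptotically undetectable in total variation, although trusted sensors observe the entire state. Finally, we show that no constant fraction can be guaranteed if the attacker anticipates the noise, or if observability is weakened to detectability.

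## I. Introduction

Safety requires the state of a system to stay in a prescribed region. Persistent Gaussian noise eventually violates any two-sided constraint, so a safety guarantee must name a horizon as well as a probability. Sensor attacks shorten the horizon in two ways: the controller loses some measurements, and it does not know which ones.

Zhang, Li and Clark [1] address this problem with a bank of filters. They run one filter for each of $m$ fault patterns and one for each pair of patterns. When the barrier constraints of two single-pattern filters conflict, the pair filter decides which to drop, and this decision is made afresh at every instant. For a fixed barrier function, the resulting probability bound [1, Theorem 5] decays in time at a rate that does not vanish with the noise. This leaves open how long any controller can stay safe, and whether the accuracy of the pair filters is the true limit.

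We study both questions for linear plants as the noise amplitude $\varepsilon$ tends to zero. Let $\Lambda^*$ be the supremum of those $\lambda$ for which safety can be maintained up to time $e^{\lambda/\varepsilon^2}$ with probability tending to one. Let $\Lambda_1$ be the same quantity for an *oracle* controller that is told the fault pattern. Our results are the following.

- Assume unconstrained inputs, a symmetric convex constraint on a right-invertible output, and observability after any two patterns are removed. Against causal attacks, $\Lambda_1/4\le\Lambda^*\le\Lambda_1$ (Theorem 1). The constant does not depend on the dimension, on $m$, or on the accuracy of the pair filters.
- The constant $1/4$ cannot be increased, even for stable plants with three states and two disjoint fault patterns (Theorem 2). The bound applies to every controller, and to every confidence level above $1/2$.
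- On the same plants, the exponent becomes an arbitrarily small fraction of $\Lambda_1$ if the attacker anticipates the noise. The same happens if we delete the trusted sensors, which preserves the detectability assumption of [1] (Propositions 2 and 3).

Dilating the safe region by a factor of two multiplies all exponents by four. Thus, in the worst case, not knowing the fault pattern costs exactly a doubling of the safety margin.

Section II reviews earlier work and Section III gives the model. Section IV constructs the controller and Section V proves the matching lower bound. Section VI examines the two hypotheses, and Section VII concludes.

## II. Related Work

Meerkov and Runolfsson [2] studied small-noise residence times of linear systems under output feedback, without attacks. The oracle exponent below is of their type, and we do not claim it as new.

Under sensor attacks, observability after removing two attack sets characterizes exact state reconstruction [3], and detectability characterizes bounded estimation error [4]. The peak error bounds of [4] depend on estimators that use only the sensors common to two hypotheses. Ren et al. [6] characterize the optimal error exponent for a static state. Peak bounds for an observer with bounded disturbances are given in [7].

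The closest comparison with an oracle is by Mishra et al. [5]. In discrete time, under causal attacks and the same observability condition, they match the oracle's *time-averaged* squared error. Time averages do not register the rare excursions that end safe operation. Theorem 2 shows that for those excursions the oracle cannot be matched in general.

Stealthy attacks on Kalman filters are studied in [8], [9], and reversing the sign of a Gaussian signal is the attack of [9]. Our attack also contains a sign reversal. The difficulty here is to hide it from trusted sensors that observe the whole state for an exponentially long time. For this we adapt moment matching and polynomial extrapolation from statistical lower bounds [10], [11], and realize the resulting signed mixture as a causal attack.

Our controller uses the sensor subsets of [1] and excludes hypotheses permanently, as in [4]. Bounding the number of disputes by the number of exclusions is familiar from player elimination in secure computation [12].

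## III. Preliminaries

### A. System Model

We use the linear case of the model in [1], with the noise amplitude made explicit:

$$
dx_t=(Fx_t+Gu_t)\,dt+\varepsilon\sigma\,dW_t,\qquad
dy_t=(cx_t+a_t)\,dt+\varepsilon\nu\,dV_t,\qquad x_0=0. \tag{1}
$$

Here $\sigma$ is invertible, $\nu$ is positive and diagonal, and $u_t$ is unconstrained. The safe region is $\mathcal C=\{x:|Hx|\le1\}$, where $|\cdot|$ is any norm. Its polar is $\mathcal C^\circ=\{\ell:\ell^Tx\le1\text{ for all }x\in\mathcal C\}$.

The fault patterns $\mathcal F_1,\dots,\mathcal F_m$, $m\ge2$, are known sets of sensors. The attack $a_t$ is supported on $\mathcal F_r$ for a fixed but unknown $r$. We write $\bar c_{ij}$ for $c$ without the rows in $\mathcal F_i\cup\mathcal F_j$, allowing $i=j$, and use the same notation for outputs.

**Definition 1 (Causal attack).** An attack is *causal* if it is locally integrable and progressively measurable for a filtration $(\mathcal G_t)$ in which $(W,V)$ is a standard Brownian motion.

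A causal attacker may therefore use the state, the past noise and private randomness.

Let $x^u_t=\int_0^te^{F(t-s)}Gu_s\,ds$. The *free* state $X=x-x^u$ and output $Y=y-\int cx^u\,dt$ satisfy

$$
dX_t=FX_t\,dt+\varepsilon\sigma\,dW_t,\qquad dY_t=(cX_t+a_t)\,dt+\varepsilon\nu\,dV_t. \tag{2}
$$

The controller knows its own input and can compute $Y$. A *policy* is a measurable nonanticipating map from $Y$, and a $\mathcal G_0$-measurable random seed, to a locally integrable input. It may depend on $\varepsilon$ and on the horizon. Every output feedback with a unique causal closed-loop solution has this form.

**Definition 2 (Safety exponent).** For $\lambda>0$, let

$$
S_\varepsilon(\lambda)=\sup_{\text{policy}}\ \min_r\ \inf_{a\text{ causal}}\ \Pr\big(x_t\in\mathcal C,\ 0\le t\le e^{\lambda/\varepsilon^2}\big).
$$

The *safety exponent* is $\Lambda^*=\sup\{\lambda:S_\varepsilon(\lambda)\to1\text{ as }\varepsilon\to0\}$.

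**Assumption 1.**

1. The transfer matrix $H(sI-F)^{-1}G$ has full row rank as a rational matrix.
2. The pair $(F,\bar c_{ij})$ is observable for all $i,j$.

The first condition allows any relative degree.

### B. Background and Preliminary Results

Let $\varepsilon^2P_{ij}(t)$ be the error covariance of the Kalman filter that uses attack-free data $\bar Y_{ij}$. Since $P_{ij}(0)=0$, detectability implies that $P_{ij}(t)$ increases to a finite limit $P_{ij}$. With $\|P\|_{\mathcal C}=\max_{\ell\in\mathcal C^\circ}\ell^TP\ell$, define

$$
\Lambda_1=\min_i\frac1{2\|P_{ii}\|_{\mathcal C}},\qquad
\Lambda_2=\min_{i\ne j}\frac1{2\|P_{ij}\|_{\mathcal C}}. \tag{3}
$$

We use Girsanov's theorem and three standard facts [13]–[15].

**(G1)** Let $g$ be a centered Gaussian vector in a separable Banach space, and suppose every norm-one functional of $g$ has variance at most $s^2$. Then $\Pr(\|g\|>\mathbb E\|g\|+st)\le e^{-t^2/2}$.

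**(G2)** For a Brownian motion $B$ and deterministic $f\in L^2[0,\infty)$, the law of $B+\int f$ has density

$$
\mathcal E(f)=\exp\Big(\int f^TdB-\tfrac12\|f\|_2^2\Big)=\sum_{n\ge0}\frac{I_n(f^{\otimes n})}{n!}
$$

with respect to the law of $B$. Here $I_n$ is the multiple Wiener integral. The terms are orthogonal and have second moments $\|f\|_2^{2n}/n!$.

**(G3)** A continuous local martingale $J$ with $J_0=0$ satisfies $\Pr(\sup_tJ_t\ge a,\ \langle J\rangle_\infty\le b)\le e^{-a^2/(2b)}$ for $a,b>0$.

The first result limits the oracle.

**Proposition 1.** If $\lambda>\Lambda_1$, then $S_\varepsilon(\lambda)\to0$, even when the policy is told $r$.

*Proof.* Choose $r$, $\ell\in\mathcal C^\circ$ and $L$ with $s^2:=\ell^TP_{rr}(L)\ell>1/(2\lambda)$. Set $a=-cX$ on $\mathcal F_r$, so that these sensors report independent noise. Given $\mathcal G_{kL}$ and the output up to $(k+1)L$, the variable $\ell^Tx_{(k+1)L}$ is Gaussian with variance $\varepsilon^2s^2$. Whatever its mean, it lies outside $[-1,1]$ with probability at least $\exp(-(1/(2s^2)+o(1))/\varepsilon^2)$. There are $\lfloor e^{\lambda/\varepsilon^2}/L\rfloor$ such trials, so the probability of surviving all of them tends to zero. ∎

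## IV. Safe Control Under Causal Sensor Attacks

**Problem Statement:** Given $\lambda<\Lambda_1/4$, find a policy that is safe up to $T=e^{\lambda/\varepsilon^2}$ with probability tending to one, uniformly over fault patterns and causal attacks.

### A. Strategy Definition

An estimator that must be accurate at all times needs a margin for its largest error on $[0,T]$. An estimator consulted only $m-1$ times needs a margin for a typical error, provided that the attacker cannot time the consultations to coincide with bad noise. We therefore use the pair estimators only after a conflict, and only on data collected after that conflict.

Fix a norm $\|\cdot\|$, constants $\gamma,\kappa>0$ and sampling times $t_k=k\Delta$. Suppose we have two kinds of estimates of $X_{t_k}$. The estimates $\hat X_{k,i}$ are available at $t_k$, and the estimates $\check X_{k,ij}=\check X_{k,ji}$ are available at $t_{k+1}$. Initialize $\mathcal I=\{1,\dots,m\}$, and at each $t_k$ proceed as follows.

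1. If some $\xi$ satisfies $\|\xi-\hat X_{k,i}\|\le\gamma+3\kappa$ for all $i\in\mathcal I$, *release* the point $\xi_k$ of least Euclidean norm with this property.
2. Otherwise, perform an *audit*. At $t_{k+1}$, permanently delete from $\mathcal I$ each $i$ that violates

$$
\|\check X_{k,ii}-\hat X_{k,i}\|\le\gamma+\kappa,\qquad \max_j\|\check X_{k,ii}-\check X_{k,ij}\|\le\kappa. \tag{4}
$$

The following lemma does not use linearity.

**Lemma 1.** Suppose that, for the true pattern $r$:

(a) with probability at least $1-\alpha_1$, $\|\hat X_{k,r}-X_{t_k}\|\le\gamma$ for all $t_k\le T$;

(b) for every $k$, $\Pr\big(\max_j\|\check X_{k,rj}-X_{t_k}\|>\kappa/2\mid\mathcal G_{t_k}\big)\le\alpha_2$.

Then there are at most $m-1$ audits. With probability at least $1-\alpha_1-(m-1)\alpha_2$, every point released by time $T$ satisfies $\|\xi_k-X_{t_k}\|\le2\gamma+3\kappa$.

*Proof.* Suppose an audit deletes nothing, and fix $i\in\mathcal I$. For every $j\in\mathcal I$, (4) gives

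$$
\|\check X_{k,ii}-\hat X_{k,j}\|\le\|\check X_{k,ii}-\check X_{k,ij}\|+\|\check X_{k,ij}-\check X_{k,jj}\|+\|\check X_{k,jj}-\hat X_{k,j}\|\le\gamma+3\kappa .
$$

Step 1 would then have succeeded. Hence each audit deletes an index. Step 1 always succeeds when $|\mathcal I|\le1$, so there are at most $m-1$ audits.

The decision to audit at $t_k$ is $\mathcal G_{t_k}$-measurable. The probability that the event in (b) occurs during some audit is therefore at most

$$
\alpha_2\sum_k\Pr(\text{audit at }t_k)\le(m-1)\alpha_2 .
$$

If this does not happen and the event in (a) holds, then $r$ passes every audit. Each released point is then within $\gamma+3\kappa$ of $\hat X_{k,r}$, and within $2\gamma+3\kappa$ of $X_{t_k}$. ∎

### B. Safety Guarantee

**Theorem 1.** For system (1) under Assumption 1 and causal attacks,

$$\Lambda_1/4\le\Lambda^*\le\Lambda_1 .$$

*Proof.* The upper bound is Proposition 1. Fix $0<\lambda<\Lambda_1/4$. Choose $0<\gamma<1/2$ with $\gamma^2\Lambda_1>\lambda$, and put $\kappa=(1-2\gamma)/5$.

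Let $\|x\|=\max\{|Hx|,\beta_0\|x\|_2\}$. The dual unit ball is the convex hull of $\mathcal C^\circ$ and the Euclidean ball of radius $\beta_0$. Choose $\beta_0>0$ so small that $\ell^TP_{ii}\ell\le1/(2\Lambda_1)$ on this dual ball for all $i$.

Next choose $\Delta$ so small that, for $0\le s\le(m+1)\Delta$, we have $\|e^{Fs}\|\le1+\kappa$, and every norm-one functional of $\int_0^se^{F(s-t)}\sigma\,dW_t$ has variance at most $\kappa^2/(4\lambda)$. By (G1) in the supremum norm, the bound

$$
\|X_{t_k+s}-e^{Fs}X_{t_k}\|\le\kappa\qquad(0\le s\le(m+1)\Delta) \tag{5}
$$

fails for a given $k$ with probability at most $e^{-(2\lambda-o(1))/\varepsilon^2}$. It thus holds for all $t_k\le T$ with probability tending to one.

*Estimators.* Let $\hat X_{k,i}$ be the Kalman estimate from $\bar Y_{ii}$. By (G1), uniformly in $k$,

$$
\Pr(\|\hat X_{k,r}-X_{t_k}\|>\gamma)\le e^{-(\gamma^2\Lambda_1-o(1))/\varepsilon^2}.
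$$

A union bound gives condition (a) with $\alpha_1\to0$. For the audits, use

$$
\check X_{k,ij}=\Big(\int_0^\Delta e^{F^Ts}\bar c_{ij}^T\bar c_{ij}e^{Fs}ds\Big)^{-1}\int_0^\Delta e^{F^Ts}\bar c_{ij}^T\,d\bar Y_{ij}(t_k+s).
$$

The inverse exists by observability. The error of $\check X_{k,rj}$ is $\varepsilon$ times a fixed Wiener integral of the noise on $[t_k,t_{k+1}]$. It is independent of $\mathcal G_{t_k}$, so (b) holds with $\alpha_2\to0$.

By Lemma 1 and (5), with probability tending to one uniformly over attacks, every released point satisfies

$$
\|X_t-e^{F(t-t_k)}\xi_k\|\le(1+\kappa)(2\gamma+3\kappa)+\kappa\le1
\qquad(0\le t-t_k\le(m+1)\Delta). \tag{6}
$$

*Control input.* Put $\bar X_t=e^{F(t-t_k)}\xi_k$, where $t_k\le t$ is the latest release time, and put $\bar X_t=0$ for $t<0$. The point $\xi_0=0$ is released, and Lemma 1 gives $t-t_k<m\Delta$. For a smooth probability density $\varphi$ with compact support in $(0,\Delta)$, define

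$$
\tilde X_t=\int_0^\Delta\varphi(s)e^{Fs}\bar X_{t-s}\,ds .
$$

This is an average of the predictions in (6), so $\|X_t-\tilde X_t\|\le1$ on $[0,T]$. The signal $\tilde X$ is smooth. Its derivatives vanish at zero and can be computed causally by differentiating the kernel.

Let $R(s)$ be a rational right inverse of $H(sI-F)^{-1}G$, and choose $n_0$ so that $R(s)/(s+1)^{n_0}$ is proper. Let $u$ be the output of this proper system with input $-(d/dt+1)^{n_0}H\tilde X$. Then $Hx^u=-H\tilde X$, and hence $|Hx_t|=|H(X_t-\tilde X_t)|\le1$ on $[0,T]$. ∎

If $r$ is known, one may release $\xi_k=\hat X_{k,r}$ and repeat the proof with $\gamma<1$ and $\kappa=(1-\gamma)/5$. Together with Proposition 1, this shows that $\Lambda_1$ in (3) is exactly the oracle's exponent.

## V. Limits of Safe Control Under Causal Sensor Attacks

**Problem Statement:** Find plants satisfying Assumption 1 for which $\Lambda^*/\Lambda_1$ is arbitrarily close to $1/4$.

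### A. Plant Construction

For $0<\delta\le1/20$ and large $M$, consider the state $x=(p,v,b)$ and the system

$$
\begin{aligned}
dp&=(-p+v)\,dt+\varepsilon\delta\,dW^p, & cx&=(v+b,\ v-b,\ p,\ b)^T,\\
dv&=(-v+u_1)\,dt+\varepsilon M\,dW^v,\qquad & \nu&=\operatorname{diag}(\delta,\delta,M,M),\\
db&=(-b+u_2)\,dt+\varepsilon\,dW^b, & \mathcal C&=\{|p|\le1\}.
\end{aligned} \tag{7}
$$

The fault patterns are $\mathcal F_1=\{1\}$ and $\mathcal F_2=\{2\}$. Sensors 3 and 4 are noisy but trusted, and they make the state observable. The transfer function from $u_1$ to $p$ is $(s+1)^{-2}$, so Assumption 1 holds. From now on, $(p,v,b)$ denotes the free state $X$.

If sensor $j\in\{1,2\}$ is honest, the estimate $\int_0^te^{-(t-s)}dY_j(s)$ of $p_t$ has error

$$
\pm\int_0^te^{-(t-s)}b_s\,ds+\varepsilon\delta\int_0^te^{-(t-s)}d(V_j-W^p)_s .
$$

Since $\int_0^\infty t^2e^{-2t}dt=1/4$, its variance is at most $\varepsilon^2(1/4+\delta^2)$. The Kalman filter does no worse, so

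$$
\Lambda_1\ge\frac2{1+4\delta^2}. \tag{8}
$$

The idea of the attack is to alter one sensor so that the pair appears to carry $-b$ in place of $b$. The apparent velocity is then wrong by $2b$, in a direction that depends on which sensor is attacked. The trusted sensors would expose repeated use of this attack. We therefore embed it as the member $\phi=\pi$ of a family in which $\phi=0$ means no attack. The output law is nearly a trigonometric polynomial in $\phi$, so a signed combination of attacks with small $\phi$ cancels the statistical trace of $\phi=\pi$. These small attacks are close enough to honest behavior that they can be given negative weights.

We fix the constants in the following order. Put

$$
\lambda=\tfrac12+7\delta<1,\qquad\theta=\frac{\delta^2}{18},\qquad\eta=\frac{\delta}{4\log(\pi e/\theta)} .
$$

Let $M_0(\delta)$ be such that all $M\ge M_0(\delta)$ satisfy

$$
\frac{441e}{\eta M^2}\le e^{-2/\eta},\qquad\frac{42}M+\frac{221}{M^2}\le\delta. \tag{9}
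$$

Fix such an $M$. Choose $L$ with $e^{-L}\le\delta/M$, large enough for the two variance bounds in Section V-C. None of these constants depends on $\varepsilon$. Finally, set

$$
T=e^{\lambda/\varepsilon^2},\quad N=\lfloor T/(2L)\rfloor,\quad K=e^{\delta/\varepsilon^2},\quad\tau=e^{-1/\varepsilon^2},\quad d=\lceil\eta/\varepsilon^2\rceil .
$$

Note that $N\tau\to0$. All statements below are for sufficiently small $\varepsilon$.

### B. Attack Construction

Let $\mathbb P$ be the attack-free law, on a space that also carries an independent Brownian motion $U$ for the attacker. Divide $[0,2LN]$ into $N$ blocks of length $2L$. We first consider one block, shift its start to time zero, and condition on the past. All bounds are uniform in that past.

For an angle $\phi$, define a standard Brownian pair $(B,B')$ by

$$
dB=\cos\phi\,dW^b+\sin\phi\,dU,\qquad dB'=-\sin\phi\,dW^b+\cos\phi\,dU\qquad(t\le L),
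$$

and by $dB=dW^b$, $dB'=dU$ afterwards. Let $\beta_t=\int_0^{t\wedge L}e^{-(t-s)}dB_s$, and define $\beta'$ from $B'$ in the same way. Then

$$
\psi^\phi_t:=\int_0^te^{-(t-s)}d(B-W^b)_s=(1-\cos\phi)\beta_t+\sin\phi\,\beta'_t. \tag{10}
$$

*Attack $\phi$* adds $2\varepsilon\psi_t^\phi$ to sensor 1 during $[0,2L]$ and adds nothing later. Let $\mu_\phi$ be the resulting law of the whole future output $(Y_t-Y_0)_{t\ge0}$. Thus $\mu_0$ is the attack-free law.

**Lemma 2.** For every measurable set $E$ of output paths:

(a) there is a trigonometric polynomial $\Pi$ of degree at most $d$ with $|\mu_\phi(E)-\Pi(\phi)|\le2\tau$ for all $\phi$;

(b) $\mu_0(E)\le K\mu_\pi(E)+\tau$.

*Proof.* Write $\psi=\psi^\phi$, and solve $\dot\chi=(M/\delta)(\psi-\chi)$ and $\dot\zeta=\chi-\zeta$ from zero. Substitute

$$
(p^*,v^*,b^*)=(p,v,b)+\varepsilon(\zeta,\chi,\psi)
$$

in the equations of the attacked system. They become the attack-free equations for $(p^*,v^*,b^*)$, with $W^b$ replaced by $B$, and with the following drift added to $(W^v,V_1,V_2,V_3,V_4)$:

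$$
A\psi=\Big(\frac{\dot\chi+\chi}M,\ \ \frac{\psi-\chi-2\psi\mathbf 1_{t>2L}}\delta,\ \ \frac{\psi-\chi}\delta,\ \ -\frac\zeta M,\ \ -\frac\psi M\Big).
$$

The operator $A$ is linear and bounded on $L^2[0,\infty)$. By (10),

$$
A\psi^\phi=f_\phi:=(1-\cos\phi)g+\sin\phi\,g',\qquad g=A\beta,\quad g'=A\beta' .
$$

Condition on $(B,B',W^p)$ and apply (G2) to $(W^v,V)$. This gives

$$
\mu_\phi(E)=\mathbb E\big[\mathbf 1_E(Y^*)\,\mathcal E(f_\phi)\big], \tag{11}
$$

where $Y^*$ is the attack-free future output driven by $(W^p,W^v,B,V)$. The joint law of $(B,B',W^p,W^v,V)$ does not depend on $\phi$. We may therefore use a single copy of these processes in (11) for all $\phi$.

We next bound $g$. The transfer functions from the input $\dot B\,\mathbf 1_{[0,L]}$ to $\beta$, and to the corresponding $\zeta$ and $\dot\chi+\chi$, have modulus at most one on the imaginary axis. The transfer function to $\beta-\chi$ is

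$$
\frac{(\delta/M)s}{(1+(\delta/M)s)(1+s)},
$$

whose modulus is at most $\delta/M$. An input of unit $L^2$ norm gives $|\beta_L|\le2^{-1/2}$, and hence $\|2\beta\mathbf 1_{t>2L}\|_2\le e^{-L}\le\delta/M$. The five components of $g$ thus have gains at most $(1,2,1,1,1)/M$. Consequently, every norm-one functional of $g$ has standard deviation at most $3/M$.

The mean $\mathbb E\|g\|_2$ is finite and independent of $\varepsilon$. By (G1) with $t=2/\varepsilon$, the event

$$
\Gamma=\{\|g\|_2,\|g'\|_2\le7/(M\varepsilon)\}
$$

has probability at least $1-2\tau^2$. On $\Gamma$, we have $\|f_\phi\|_2\le\rho:=21/(M\varepsilon)$ for all $\phi$.

For (a), define

$$
\Pi(\phi)=\mathbb E\Big[\mathbf 1_E(Y^*)\mathbf 1_\Gamma\sum_{n\le d}\frac{I_n(f_\phi^{\otimes n})}{n!}\Big].
$$

By multilinearity, this is a trigonometric polynomial of degree at most $d$. The complement of $\Gamma$ contributes at most $2\tau^2$ to (11), because $\mathcal E(f_\phi)$ has conditional mean one. On $\Gamma$, the omitted terms have conditional second moment at most

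$$
\sum_{n>d}\frac{\rho^{2n}}{n!}\le\sum_{n>d}\Big(\frac{e\rho^2}d\Big)^n\le\sum_{n>d}e^{-2n/\eta}\le\tau^2,
$$

by (9). The total error is at most $2\tau^2+\tau\le2\tau$.

For (b), on $\Gamma$ the Wiener integral of $f_\pi$ is at least $-2\rho/\varepsilon$, except with probability $\tau^2$. When it is, $\log\mathcal E(f_\pi)\ge-2\rho/\varepsilon-\rho^2/2\ge-\log K$ by (9). Hence (11) gives $K\mu_\pi(E)\ge\mu_0(E)-3\tau^2$. ∎

The next lemma extrapolates from small angles to $\pi$.

**Lemma 3.** Let $\phi_l=l\theta/d$ for $-d\le l\le d$. There are real numbers $q_l$ with $\sum_lq_l=1$ and $\sum_l|q_l|\le K$ such that $\Pi(\pi)=\sum_lq_l\Pi(\phi_l)$ for every trigonometric polynomial $\Pi$ of degree at most $d$.

*Proof.* Trigonometric Lagrange interpolation gives

$$
q_l=\prod_{j\ne l}\frac{\sin((\pi-\phi_j)/2)}{\sin((\phi_l-\phi_j)/2)} .
$$

Taking $\Pi=1$ shows that $\sum_lq_l=1$. Since $|\sin(z/2)|\ge|z|/\pi$ for $|z|\le\pi$,

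$$
\sum_l|q_l|\le\sum_l\frac{(\pi d/\theta)^{2d}}{(d+l)!\,(d-l)!}=\frac{(2\pi d/\theta)^{2d}}{(2d)!}\le\Big(\frac{\pi e}\theta\Big)^{2d}\le K .
$$

The last step uses $d\le2\eta/\varepsilon^2$. ∎

We now turn this signed combination into a causal attack. For $t\le2L$, let

$$
Z_t^\phi=\exp\Big(\int_0^t\frac{2\psi_s^\phi}\delta\,dV_1-\frac12\int_0^t\Big(\frac{2\psi_s^\phi}\delta\Big)^2ds\Big).
$$

This is a martingale, because $\psi^\phi$ is independent of $V_1$. Under $\mathbb P^\phi=Z^\phi_{2L}\,\mathbb P$, the pair $(X,Y)$ has the law of the system under attack $\phi$. Let $\bar Z^\phi$ be $Z^\phi$ stopped on reaching $K$, and define

$$
Z_t=1+\frac1{2K^2}\Big(Z_t^\pi-\sum_lq_l\bar Z_t^{\phi_l}\Big).
$$

By Lemma 3, $Z$ is a martingale with $Z_0=1$ and

$$
Z_t\ge\frac12+\frac{Z_t^\pi}{2K^2}. \tag{12}
$$

Let $\mu$ be the future output law under $Z_{2L}\,\mathbb P$. Construct a copy $Z^{(k)}$ from the noise increments in each block $k$, and put $\mathbb Q_1=\big(\prod_{k=1}^NZ^{(k)}_{2L}\big)\mathbb P$.

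**Lemma 4.** The measure $\mathbb Q_1$ describes a causal attack on sensor 1. We have $|\mu(E)-\mu_0(E)|\le\tau$ for every $E$. Moreover, $|\mathbb Q_1(E)-\mathbb P(E)|\le N\tau$ for every event determined by $Y$ and the policy's seed.

*Proof.* The martingale $Z$ is positive and is a stochastic integral against $V_1$ alone. Thus $dZ_t=Z_t\alpha_t\,dV_1$ for a progressive process $\alpha$. By Girsanov's theorem, $V_1-\int\alpha\,dt$ and the other noises form a standard Brownian motion under $\mathbb Q_1$. Equation (2) then holds with the causal attack $a_t=(\varepsilon\delta\alpha_t,0,0,0)^T$.

We next bound the effect of stopping. For $|\phi|\le\theta$, the process $\psi^\phi$ has the law of $2|\sin(\phi/2)|\beta$, under both $\mathbb P$ and $\mathbb P^\phi$. By (G1), except with probability $\tau^2$,

$$
\|2\psi^\phi/\delta\|_2\le\frac{2\theta}{\delta}\cdot\frac3\varepsilon=\frac\delta{3\varepsilon}.
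$$

Under $\mathbb P^\phi$, the process $\log Z^\phi$ is a martingale plus half its quadratic variation. By (G3), except with total probability $2\tau^2$,

$$
\sup_t\log Z_t^\phi\le\frac{2\delta}{3\varepsilon^2}+\frac{\delta^2}{18\varepsilon^2}<\log K .
$$

Optional stopping now gives $\mathbb E|Z_{2L}^\phi-\bar Z_{2L}^\phi|\le2\,\mathbb P^\phi(\sup_tZ_t^\phi\ge K)\le4\tau^2$. Combining this with Lemmas 2(a) and 3,

$$
|\mu(E)-\mu_0(E)|\le\frac{\big|\mu_\pi(E)-\sum_lq_l\mu_{\phi_l}(E)\big|+4K\tau^2}{2K^2}\le\frac{2\tau(1+K)+4K\tau^2}{2K^2}\le\tau .
$$

Finally, insert the factors $Z_{2L}^{(k)}$ one at a time, in chronological order. Two consecutive measures agree up to the start of block $k$. Their conditional laws for the entire later output are $\mu_0$ and $\mu$. Each insertion therefore changes the probability of $E$ by at most $\tau$. ∎

The free system is invariant under reversing the signs of $b$ and of sensor 4 while exchanging sensors 1 and 2. This symmetry gives an attack $\mathbb Q_2$ on sensor 2 with the same properties.

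### C. Safety Violation

It remains to show that one of these two attacks defeats any given policy.

**Theorem 2.** Let $0<\delta\le1/20$ and $M\ge M_0(\delta)$. The plant (7) satisfies Assumption 1, and

$$
\limsup_{\varepsilon\to0}S_\varepsilon\big(\tfrac12+7\delta\big)\le\tfrac12 .
$$

Consequently $\Lambda^*\le(\tfrac14+4\delta)\Lambda_1$, and the constant in Theorem 1 cannot be increased. The attacks $\mathbb Q_1,\mathbb Q_2$ that prove the bound do not depend on the policy, and their output laws are within $o(1)$ of the attack-free law in total variation.

*Proof.* In each block, with time measured from its start, define

$$
R_j=\int_0^Le^{-(L-s)}dY_j(s),\qquad\tilde p_1=\frac{3R_2-R_1}2,\qquad\tilde p_2=\frac{3R_1-R_2}2 .
$$

*Step 1: Under attack $\pi$ on sensor 1, $\tilde p_1$ is accurate.* On $[0,L]$, this attack equals $-4(b_t-e^{-t}b_0)$. Writing $V$ for the sensor noise of the attacked system, we obtain

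$$
p_L-\tilde p_1=e^{-L}p_0+2Le^{-L}b_0+\varepsilon\delta\int_0^Le^{-(L-s)}d\big(W^p+\tfrac12V_1-\tfrac32V_2\big)_s .
$$

The integral term has variance at most $\frac74\varepsilon^2\delta^2$. The free state at the start of a block has the same centered Gaussian law under every attack, with covariance $O(\varepsilon^2)$ uniformly over blocks. Take $L$ so large that the total variance is at most $2\varepsilon^2\delta^2$.

Let $\mathcal H_k$ be the $\sigma$-field $\mathcal G_t$ at the start of block $k$, and put $e_k=\mathbb P^\pi(|p_L-\tilde p_1|>2\delta\mid\mathcal H_k)$. The Gaussian tail bound gives

$$
\mathbb E_{\mathbb Q_1}e_k\le2\tau. \tag{13}
$$

*Step 2: The policy is often far from one of the two estimates.* Fix a policy. At the midpoint of block $k$, write the actual position as $p_L-\hat p_k$, where $-\hat p_k$ is the first coordinate of $x^u$. Define

$$
A_k^i=\{|\hat p_k-\tilde p_i|>1+2\delta\},\qquad N_i=\sum_{k=1}^N\mathbf 1_{A_k^i}.
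$$

These quantities are determined by $Y$ and the seed. Under $\mathbb P$,

$$
\tilde p_2-\tilde p_1=4\int_0^Le^{-(L-s)}b_s\,ds+2\varepsilon\delta\int_0^Le^{-(L-s)}d(V_1-V_2)_s .
$$

Given $\mathcal H_k$, this is Gaussian, and its variance tends to $4\varepsilon^2(1+\delta^2)$ as $L\to\infty$. Take $L$ so large that the variance is at least $4\varepsilon^2$.

Whenever $|\tilde p_2-\tilde p_1|>2+4\delta$, one of $A_k^1,A_k^2$ occurs. This has conditional probability at least $\exp(-((1+2\delta)^2/2+o(1))/\varepsilon^2)$. Thus $N_1+N_2$ stochastically dominates a binomial variable with mean $\exp((5\delta-2\delta^2-o(1))/\varepsilon^2)$. This mean is exponentially larger than $K^4$, so

$$
\mathbb P(N_1+N_2<2K^4)\to0. \tag{14}
$$

*Step 3: Under $\mathbb Q_i$, a safe run rarely has large $N_i$.* Let $D_k=\{|p_L-\hat p_k|>1\}$ be the event of a violation at the midpoint of block $k$. If $A_k^1$ occurs and $|p_L-\tilde p_1|\le2\delta$, then $D_k$ occurs. Using Lemma 4 and Lemma 2(b), then this inclusion, and then (12), we get

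$$
\begin{aligned}
\mathbb Q_1(A_k^1\mid\mathcal H_k)&\le K\,\mathbb P^\pi(A_k^1\mid\mathcal H_k)+2\tau\\
&\le K\,\mathbb P^\pi(D_k\mid\mathcal H_k)+Ke_k+2\tau\\
&\le2K^3\,\mathbb Q_1(D_k\mid\mathcal H_k)+Ke_k+2\tau .
\end{aligned}
$$

Multiply by the $\mathcal H_k$-measurable indicator that none of $D_1,\dots,D_{k-1}$ occurs. Take expectations and sum over $k$. The events "the first midpoint violation is in block $k$" are disjoint, so (13) yields

$$
\mathbb E_{\mathbb Q_1}[N_1\mathbf 1_{\mathrm{safe}}]\le2K^3+(2K+2)N\tau\le3K^3 .
$$

Here "safe" means safe on $[0,T]$. Markov's inequality, Lemma 4 and symmetry give

$$
\mathbb Q_i(\mathrm{safe})\le\frac3K+\mathbb P(N_i<K^4)+N\tau,\qquad i=1,2 .
$$

By (14), $\mathbb P(N_1<K^4)+\mathbb P(N_2<K^4)\le1+o(1)$. Therefore

$$
\mathbb Q_1(\mathrm{safe})+\mathbb Q_2(\mathrm{safe})\le1+o(1),
$$

uniformly over policies. This proves the first claim. By (8),

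$$
\Lambda^*/\Lambda_1\le\big(\tfrac14+\tfrac72\delta\big)(1+4\delta^2)\le\tfrac14+4\delta .
$$

The total variation statement is Lemma 4. ∎

## VI. Case Study

We use the plant (7) to show that Theorem 1 needs both causality and observability.

### A. Anticipating Attacks

An *anticipating* attack may depend on the entire noise path. A standard two-point argument shows that the pair filters then do limit the exponent.

**Proposition 2.** For system (1) under Assumption 1 and any $\lambda>\Lambda_2$, no policy is safe up to $e^{\lambda/\varepsilon^2}$ against all anticipating attacks with probability greater than $1/2+o(1)$. For the plant (7), $\Lambda_2=O(M^{-2})$.

*Proof.* Choose $i\ne j$, $\ell\in\mathcal C^\circ$ and $L$ with $s^2=\ell^TP_{ij}(L)\ell>1/(2\lambda)$. Let $\varepsilon sg_k$ be the error in the conditional mean of $\ell^TX_{(k+1)L}$, given the noise up to $kL$ and $\bar Y_{ij}$ up to $(k+1)L$. The $g_k$ are independent standard Gaussians. Each is the Wiener integral of a unit vector $f_k$ supported on its block.

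Subtracting $2g_k\int f_k$ from the noise reverses the sign of $g_k$ and changes $\ell^TX_{(k+1)L}$ by $2\varepsilon s|g_k|$ in absolute value. By orthogonality, it leaves $\bar Y_{ij}$ unchanged up to $(k+1)L$. Let $\mathcal R$ perform this operation in the first block of the horizon with $\varepsilon s|g_k|>1$, and do nothing if there is none. Such a block exists with probability tending to one, and $\mathcal R$ is a measure-preserving involution.

On the noise path $\omega$, let attacker $i$ report on $\mathcal F_i$ the attack-free output of $\mathcal R\omega$. Let attacker $j$ do the same on $\mathcal F_j\setminus\mathcal F_i$. Both modifications are absolutely continuous, as (2) requires. The runs $(i,\omega)$ and $(j,\mathcal R\omega)$ give identical data through the end of that block, while their values of $\ell^Tx$ there differ by more than two. At most one is safe, which proves the first claim.

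For (7), revealing $W^p$ to the pair filter can only reduce its error. After the contribution of $W^p$ is subtracted, $(p,v,Y_3)$ is $M$ times a system that does not depend on $M$ or $\delta$, and sensor 4 is independent of it. That system has a positive filtering error for $p$. Hence $\|P_{12}\|_{\mathcal C}$ is at least a positive constant times $M^2$. ∎

Suppose a proof fixes a likely set of noise paths and establishes safety on it for every attack signal. Its guarantee then also holds against anticipating attacks, so it cannot pass $\Lambda_2$. The conflict resolution of [1] is analyzed in this way, with thresholds that must cover the pair filters' deviations at all times. The audits avoid this limit through condition (b) of Lemma 1.

### B. Detectability in Place of Observability

Delete sensors 3 and 4 from (7). The plant is controllable and $F+F^T$ is negative definite, so it satisfies the controllability and uniform detectability conditions of [1, Assumption 2].

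**Proposition 3.** Without sensors 3 and 4, the bound (8) still holds, but $\Lambda^*\le2/M^2$ under causal attacks.

*Proof.* The proof of (8) used only sensors 1 and 2. Under fault $i$, add $-2[cX]_i$ to sensor $i$. Fault 1 with noise $(W,V)$ and fault 2 with noise $(-W,V)$ give the same output and opposite free states. If the free position ever has $|p_t|>1$, at most one of these runs is safe. Its stationary variance exceeds $\varepsilon^2M^2/4$. For $\lambda>2/M^2$, the block argument of Proposition 1 shows that $|p_t|>1$ occurs before $e^{\lambda/\varepsilon^2}$ with probability tending to one. ∎

The bounds for $M\ge M_0(\delta)$ are collected below.

| Setting | Safety exponent |
|---|---|
| Fault pattern known | at least $2/(1+4\delta^2)$ |
| Pattern unknown, causal attack | between $1/(2+8\delta^2)$ and $1/2+7\delta$ |
| Pattern unknown, anticipating attack | $O(M^{-2})$ |
| Pattern unknown, causal attack, no trusted sensors | at most $2/M^2$ |

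## VII. Conclusion

For the linear Gaussian systems of Assumption 1, with unconstrained inputs and causal sensor attacks, an unknown fault pattern costs a factor of at most four in the safety exponent, and this factor is sharp in the worst case. The guarantee comes from resolving at most $m-1$ conflicts on fresh data. The lower bound comes from an attack whose statistical trace is cancelled by polynomial extrapolation. Since the plants (7) belong to the model class of [1], the lower bound also limits any extension of that work to better nonlinear controllers.

The results are asymptotic, and the extremal plants require very large $M$. The controller of Theorem 1 bounds only the constrained output $Hx$. The exact exponent of a given plant, and the corresponding guarantees for bounded inputs or nonlinear dynamics, remain open.
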